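# Breakdown of Score-Matching Tuned Minimum Density Power Divergence Estimation in Panel Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized score matching has been proposed for choosing the tuning parameter $\gamma$ of the minimum density power divergence estimator in panel count data. We ask how many outlying subjects are needed to send the resulting estimate of the mean count to infinity. The model has two event types, an exponential frailty and $k$ inspection intervals, and it may carry inequality constraints. If the candidate values of $\gamma$ are bounded away from zero, no finite number of added subjects suffices. If zero is a candidate, the answer changes completely, even though the selection criterion is bounded. Suppose that the expected total count is fixed, the expected counts in the cells are comparable, $k$ is large, and the sample size then tends to infinity. A search over $[0,1]$ has explosion breakdown point of exact order $k^{-2}$. For an equally spaced grid starting at zero, there is an explicit sharp threshold for the step, of order $(\log k)^{-2}$. Below it the breakdown point has order $k^{-2}$, and above it one subject causes breakdown.

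**Highlights**

- Studies explosion breakdown with the selection of $\gamma$ included.
- Gives a finite-sample upper bound for every inspection schedule.
- Establishes the exact order $k^{-2}$ for a search over $[0,1]$ on fine, balanced schedules.
- Locates the grid step at which one outlier suffices on such schedules.

## 1. Introduction

Many studies of recurrent events examine their subjects only at scheduled visits, and record the number of events since the previous visit. Such records are called panel count data; see Sun and Zhao [1]. A few subjects with very large counts can dominate a likelihood analysis of them.

The minimum density power divergence estimator (MDPDE) of Basu et al. [2] guards against this by downweighting improbable observations. Its tuning parameter $\gamma$ sets the strength of the downweighting, and $\gamma=0$ gives the maximum likelihood estimator (MLE). Goswami and Mondal [3] introduced an inequality constrained MDPDE for panel counts with a shared frailty. Breakdown points of minimum divergence estimators have been studied by Roy et al. [4], who obtained dimension-free lower bounds, and by Jana et al. [5] for non-homogeneous observations. Roy et al. [6] determined an optimal trade-off between breakdown point and variance within a large family of divergences. These breakdown results hold the tuning parameters fixed.

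In practice $\gamma$ is chosen from the data, which may themselves be contaminated. Warwick and Jones [7] and Basak et al. [8] minimize an estimated mean squared error. Jewson and Rossell [9] treat an exponentiated loss as an improper model and assess it by the Hyvärinen score. Sugasawa and Yonekura [10] apply this idea to the MDPDE, using the grid $\{0,0.01,\dots,0.70\}$ in their simulations. For counts, Goswami and Mondal [3] use the generalized score matching (GSM) criterion of Xu et al. [11], which extends the ratio matching of Hyvärinen [12]. The consistency results in [9], and the limit theory for tuned estimators of Dæhlen et al. [13], concern a fixed sampling distribution. We know of no breakdown result for the GSM-tuned estimator.

This paper determines when that estimator can be made to explode. Each subject makes a bounded contribution to the GSM criterion, so one might expect the rule to discard an MLE that outliers have ruined. With $k$ comparable inspection intervals, however, the clean data charge a suitably exploded fit only $O(1/k)$ per subject. A well-placed outlier favours that fit by about $k/4$. We show that the ratio of these two quantities gives the true order of the breakdown point. We also show that an accurate fit with $\gamma$ above a threshold of order $(\log k)^{-2}$ scores worse on clean data than an exploded MLE. This is why a coarse grid containing zero is defeated by one subject.

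Section 2 describes the model. Sections 3 and 4 define the estimator and the tuning rule. Section 5 states the results, Section 6 gives numerical illustrations, and Section 7 concludes. The proofs are in the Appendix.

## 2. Model Description

Each of $m$ independent subjects experiences two types of events and is inspected at times $\tau_0<\dots<\tau_k$. A subject's record is a vector $n=(n_s)$ of counts in the $2k$ cells $s=(j,l)$, where $j$ is the event type and $l$ the interval. In [3], a subject has an exponential frailty $Z$ with rate $\zeta$. Given $Z$, the counts are independent Poisson variables with means $Za_j(\tau_l^{b_j}-\tau_{l-1}^{b_j})$. Their law depends on the parameters only through the mean vector

$$\mu_{jl}=(a_j/\zeta)\,(\tau_l^{b_j}-\tau_{l-1}^{b_j}).\tag{1}$$

Write $|\cdot|$ for the sum of the entries of a nonnegative vector, $\|\cdot\|$ for the Euclidean norm, and $e_s$ for the unit vectors. Integrating out the frailty gives

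$$f_\mu(n)=(1-|q|)\,\frac{|n|!}{\prod_s n_s!}\prod_s q_s^{n_s},\qquad q=q(\mu)=\frac{\mu}{1+|\mu|}.\tag{2}$$

The total count is geometric. We shall use

$$f_\mu(n)\le f_\mu(0)\,|q|^{|n|},\qquad f_\mu(n+e_s)=r_s(n)f_\mu(n),\qquad r_s(n)=q_s\,\frac{|n|+1}{n_s+1}.\tag{3}$$

We identify a model with its set $\mathcal M$ of mean vectors. The true mean $\mu^*=(\mu^*_{1\cdot},\mu^*_{2\cdot})$ has positive entries. Put

$$F=f_{\mu^*},\qquad q^*=q(\mu^*),\qquad \Lambda=|\mu^*|,\qquad Q=\frac{\Lambda}{1+\Lambda},\qquad P_N=(1-Q)Q^N,$$

$$\kappa=\sum_{N\ge0}P_N(N+1)^2=\frac{1+Q}{(1-Q)^2}.$$

For a probability mass function $G$, let $v(G)=\sup_A|G(A)-F(A)|$. The empirical mass function of the $m$ clean subjects is $F_m$. For fixed $k$, the distance $v_m=v(F_m)$ tends to zero almost surely.

## 3. Minimum Density Power Divergence Estimator

Let $\ell_\gamma(u)=(1-u^\gamma)/\gamma$ for $0<\gamma\le1$, and let $\ell_0(u)=-\log u$. Given an empirical mass function $G$, the MDPDE minimizes

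$$M_G(\mu,\gamma)=\sum_n f_\mu(n)^{1+\gamma}+(1+\gamma)\sum_nG(n)\,\ell_\gamma(f_\mu(n))\tag{4}$$

over $\mu\in\mathcal M$. For $\gamma>0$ this is the objective of [3] plus the constant $1+1/\gamma$. For $\gamma=0$ its minimizers are the MLEs.

Fix a nonempty closed set $\Gamma\subset[0,1]$ of candidate tuning parameters. A *candidate pair* is a pair $(\mu,\gamma)$ such that $\gamma\in\Gamma$ and $\mu$ minimizes $M_G(\cdot,\gamma)$ over $\mathcal M$. We denote the set of candidate pairs by $\mathcal C(G)$.

## 4. Selection of the Tuning Parameter

The GSM rule assesses a pair $(\mu,\gamma)$ through the unnormalized model

$$p(n)\propto\exp\{-(1+\gamma)\ell_\gamma(f_\mu(n))\}.$$

Define

$$L_s(n)=\log\frac{p(n+e_s)}{p(n)}=-(1+\gamma)f_\mu(n)^\gamma\,\ell_\gamma(r_s(n)),\qquad \sigma_s(n)=\frac{e^{L_s(n)}}{1+e^{L_s(n)}}.\tag{5}$$

At $\gamma=0$ we take $L_s(n)=\log r_s(n)$, which may be $-\infty$. The criterion is $D_G(\mu,\gamma)=\sum_nG(n)\rho(n;\mu,\gamma)$, where

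$$\rho(n;\mu,\gamma)=\sum_s\Big[\sigma_s(n)^2+\mathbf 1\{n_s>0\}\{1-\sigma_s(n-e_s)\}^2\Big].\tag{6}$$

Up to the additive constant $2k$, this is the criterion of [3, Section 5], summed over the coordinates $s$ as in [11]. A *tuned estimate* $\hat\mu$ is the first component of any minimizer of $D_G$ over $\mathcal C(G)$.

Since $0\le\rho\le4k$,

$$|D_G(\mu,\gamma)-D_F(\mu,\gamma)|\le4k\,v(G).\tag{7}$$

Let $r_s^*$ and $\sigma_s^*$ be the values of $r_s$ and $\sigma_s$ at $(\mu^*,0)$. Grouping the terms of $D_F$ by the pairs $\{n,n+e_s\}$ and completing the square, as in [11, 12], gives the *excess score*

$$\mathcal E(\mu,\gamma):=D_F(\mu,\gamma)-D_F(\mu^*,0)=\sum_{n,s}F(n)\{1+r_s^*(n)\}\{\sigma_s(n)-\sigma^*_s(n)\}^2.\tag{8}$$

At $\gamma=0$ we have $\sigma_s-\sigma_s^*=(r_s-r_s^*)/\{(1+r_s)(1+r_s^*)\}$. Hence

$$\mathcal E(\mu,0)\le\kappa\,\|q(\mu)-q^*\|^2.\tag{9}$$

The right side stays bounded as $|\mu|\to\infty$.

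## 5. Breakdown Properties

We use the addition breakdown point of Donoho and Huber [14], applied to the estimated mean count:

$$\varepsilon_m^*=\inf\Big\{\frac J{m+J}:\ \sup|\hat\mu|=\infty\Big\},\qquad \inf\emptyset=1.$$

The supremum is over all ways of adding $J$ subjects to the clean sample and over all resulting tuned estimates. Only explosion counts as breakdown, so $\varepsilon_m^*$ may exceed $1/2$.

We need two conditions, the second only when $k$ grows.

**(R1)** The set $\mathcal M$ is the closure in $[0,\infty)^{2k}$ of a set of vectors with positive entries. It contains $(\lambda_1\mu^*_{1\cdot},\lambda_2\mu^*_{2\cdot})$ whenever $\lambda_1\ge\lambda_2\ge1$.

**(R2)** The total $\Lambda$ does not depend on $k$, and there is a constant $K$ such that $(Kk)^{-1}\le\mu_s^*\le K/k$ for all $s$.

Condition (R1) holds for the closure of the power-law model (1), with or without the constraints $a_1\ge a_2$ and $b_1\ge b_2$ of [3], provided the model contains the truth. It also holds for the unrestricted model $[0,\infty)^{2k}$. Condition (R2) holds in (1) for fixed parameters and equally spaced inspections of a fixed period with $\tau_0>0$. Under (R1) a tuned estimate always exists; see Lemma A.1.

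Let $\Pi$ be the compact set of probability vectors in the closure of $q(\mathcal M)$. These are the limits of $q(\mu)$ as $|\mu|\to\infty$. By (R1), $\Pi$ contains $q^*/Q$ and $\pi^{(1)}=(\mu^*_{1\cdot}/|\mu^*_{1\cdot}|,\,0)$. Put

$$\delta_k=\min_{\pi\in\Pi}\|\pi-q^*\|.$$

### 5.1. Arbitrary Inspection Schedules

**Theorem 1.** Assume (R1), and let $k\ge1$.

**a)** If $0\notin\Gamma$, then $\varepsilon^*_m=1$ for every sample.

**b)** If $0\in\Gamma$, then for every sample

$$\varepsilon_m^*\le\frac{4\kappa}{k}\,\|\pi^{(1)}-q^*\|^2+32\,v_m+\frac{18}m.$$

**c)** Suppose that $0$ is an isolated point of $\Gamma$, and that $\mathcal E(\mu^*,\gamma)>\kappa\delta_k^2$ for all $\gamma\in\Gamma\setminus\{0\}$. Then, almost surely, $\varepsilon_m^*=1/(m+1)$ for all large $m$.

PROOF. See Appendix A.

### 5.2. Frequent Inspections

For $0\le\alpha<\alpha_\infty:=\frac12\log(1/Q)$, define

$$\Phi(\alpha)=\sum_{N\ge0}P_N(N+1)^2\big(e^{\alpha(N+1/2)}-1\big)^2.$$

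In closed form, $\Phi(\alpha)=e^{\alpha}\Psi(e^{2\alpha})-2e^{\alpha/2}\Psi(e^\alpha)+\kappa$, where $\Psi(w)=(1-Q)(1+Qw)/(1-Qw)^3$. The function $\Phi$ increases continuously from $0$ to $\infty$. Let $\alpha_k$ be the unique solution of

$$\|q^*\|^2\,\Phi(\alpha_k)=\kappa\delta_k^2.\tag{10}$$

The Cauchy–Schwarz inequality and the choice $\pi=q^*/Q$ give

$$\frac{(1-Q)^2}{2k}\le\delta_k^2\le\frac{\|q^*\|^2}{\Lambda^2},\qquad\text{and in particular}\qquad \kappa\delta_k^2\ge\frac1{2k}.\tag{11}$$

Under (R2), $\|q^*\|^2$ has exact order $1/k$. Thus $\alpha_k$ stays in a compact subinterval of $(0,\alpha_\infty)$.

**Theorem 2.** Assume (R1) and (R2), and fix $0<\eta<1$. There are constants $k_0=k_0(\eta,\Lambda,K)$ and $C=C(\Lambda,K)$ such that the following hold for every $k\ge k_0$ and every closed $\Gamma\subset[0,1]$ containing $0$.

**a)** If $\Gamma$ has no point in $\big(0,\,(1+\eta)\alpha_k/\log^2k\big)$, then, almost surely,

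$$\varepsilon_m^*=\frac1{m+1}\quad\text{for all large }m.$$

**b)** If $\Gamma$ has a point in $\big[k^{-1/2},\,(1-\eta)\alpha_k/\log^2k\big]$, then, almost surely,

$$\frac{\eta}{20k^2}\le\liminf_{m\to\infty}\varepsilon_m^*\le\limsup_{m\to\infty}\varepsilon_m^*\le\frac C{k^2}.$$

PROOF. See Appendix B.

For large $k$, part b) covers $\Gamma=[0,1]$. It also covers every grid $\{0,h,2h,\dots\}\cap[0,1]$ with $h\le(1-\eta)\alpha_k/\log^2k$. Part a) covers every such grid with $h\ge(1+\eta)\alpha_k/\log^2k$. The threshold $\alpha_k/\log^2k$ is therefore sharp, including its constant.

## 6. Numerical Illustrations

Take equal cell means and $\Lambda=1$. This is model (1) with $a_1=a_2$, $b_1=b_2=1$, equally spaced inspections and one expected event per subject. Then $Q=1/2$, $\kappa=6$ and $q_s^*=1/(4k)$. The two bounds on $\delta_k^2$ in (11) coincide, so $\delta_k^2=1/(8k)$. Equation (10) becomes $\Phi(\alpha_k)=6$, which gives $\alpha_k\approx0.126$.

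### 6.1. Weekly Inspections

Here $\|\pi^{(1)}-q^*\|^2=5/(8k)$. By Theorem 1(b), $\limsup_m\varepsilon_m^*\le15/k^2$ almost surely whenever $0\in\Gamma$. For a year of weekly inspections, $k=52$, this is less than $0.6\%$.

### 6.2. Monthly Inspections

Let $k=12$, and let $\Gamma$ consist of $0$ and any closed subset of $[0.2,1]$. One example is $\{0,0.2,0.5,0.8\}$, the four values compared in [3].

Subjects with exactly one event have total probability $1/4$. Each such record has $F(n)=1/96$, and $r_s^*(n)=1/24$ in its 23 empty cells. In those cells $\sigma^*_s(n)=0.04$, whereas at $(\mu^*,0.2)$

$$L_s(n)=-6\cdot96^{-0.2}\,(1-24^{-0.2})\approx-1.133,\qquad \sigma_s(n)>0.24.$$

By Lemma B.1, $\sigma_s(n)$ does not decrease with $\gamma$. Hence, for all $\gamma\in[0.2,1]$,

$$\mathcal E(\mu^*,\gamma)\ge\tfrac14\cdot23\cdot0.2^2=0.23>\tfrac1{16}=\kappa\delta_k^2.$$

By Theorem 1(c), in all sufficiently large samples one added subject can make the tuned estimate arbitrarily large.

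## 7. Conclusion

A bounded selection criterion does not preserve the breakdown properties of the estimators among which it selects. In this model no fixed positive $\gamma$ allows explosion. Under (R1) and (R2), with $k$ large, a GSM search over $[0,1]$ resists only a fraction of order $k^{-2}$, and a coarse grid containing zero does not resist a single subject.

A positive lower limit on $\gamma$ is therefore a substantive part of the method. The code accompanying [3] searches from $0.20$ upwards, and that range falls under Theorem 1(a). The protection is not uniform as the lower limit tends to zero, as we show after the proof of Theorem 1(b).

We have not determined whether $k^2$ times the breakdown point converges. Other forms of breakdown, such as collapse of a mean to zero, and other frailty distributions also remain to be studied.

## Appendix A. Proof of Theorem 1

The function $\ell_\gamma(u)$ is nonincreasing in both arguments. It is jointly continuous on $[0,1]\times[0,\infty)$ if we allow the value $+\infty$ at $\gamma=u=0$.

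For $\gamma>0$, let

$$B_\gamma(g,f)=f^{1+\gamma}-(1+1/\gamma)gf^\gamma+g^{1+\gamma}/\gamma.$$

This is the Bregman remainder of $u^{1+\gamma}/\gamma$, whose second derivative is $(1+\gamma)u^{\gamma-1}$. Hence, for $0<g\le1$ and $0\le f\le1$,

$$B_\gamma(g,f)\ge\tfrac12(g-f)^2\max(g,f)^{\gamma-1}\ge\tfrac12(g-f)^2.\tag{A.1}$$

Since $0\le\ell_\gamma\le1/\gamma$ on $[0,1]$, we have $|M_G-M_F|\le2v(G)/\gamma$. Every candidate pair with $\gamma>0$ therefore satisfies

$$\sum_nB_\gamma(F(n),f_\mu(n))=M_F(\mu,\gamma)-M_F(\mu^*,\gamma)\le\frac{4v(G)}\gamma.\tag{A.2}$$

**Lemma A.1.** Assume (R1).

(i) Fix a record $n^0$, a weight $w>0$ and $\gamma'\in(0,1]$. There is $R<\infty$ such that, whenever $G(n^0)\ge w$ and $\gamma\in[\gamma',1]$, minimizers of $M_G(\cdot,\gamma)$ exist and satisfy $|\mu|\le R$.

(ii) If $G$ has finite support, then $\mathcal C(G)$ is nonempty and compact, and $D_G$ is continuous on it.

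*Proof.* (i) Put $V=M_G-1-1/\gamma$, and consider the ray $\mu=\lambda\mu^*$. On this ray $f_\mu(n)/f_\mu(0)=|q|^{|n|}H(n)$, where $H(n)$ is the multinomial probability of $n$ with $|n|$ trials and cell probabilities $\mu^*/\Lambda$. There are at least two cells, so $\beta_N=\max_{|n|=N}H(n)$ tends to zero. For $\gamma\in[\gamma',1]$,

$$V(\lambda\mu^*,\gamma)\le f_\mu(0)^\gamma\Big\{\sum_nf_\mu(n)\beta_{|n|}^{\gamma'}-w\,|q|^{|n^0|}H(n^0)\Big\}.$$

As $\lambda\to\infty$ the total count tends to infinity in probability, so the expression in braces tends to $-wH(n^0)<0$. Hence one fixed $\lambda$ gives $V\le-c<0$ for all the $G$ and $\gamma$ in question. On the other hand, (3) gives, for every $\mu$,

$$V(\mu,\gamma)\ge-(1+1/\gamma')(1+|\mu|)^{-\gamma'}.$$

The sets $\{V\le-c\}$ are therefore nonempty, closed and uniformly bounded.

(ii) The map $M_G:\mathcal M\times[0,1]\to[0,\infty]$ is continuous. Choose $\gamma'$ with $1/\gamma'>1-2\sum_nG(n)\log F(n)$. The right side bounds $M_G(\mu^*,\gamma)$ for every $\gamma$. For $\gamma\le\gamma'$ we have $M_G(\mu,\gamma)\ge\ell_{\gamma'}(f_\mu(0))$, which tends to $1/\gamma'$ as $|\mu|\to\infty$. Together with (i), this shows that minimizers exist and are bounded uniformly in $\gamma\in[0,1]$. Continuity of $M_G$ makes $\mathcal C(G)$ closed.

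Continuity of $D_G$ is clear where $\gamma>0$. At an MLE, $f_\mu(n)>0$ for each observed $n$, and hence $f_\mu(n-e_s)>0$ when $n_s>0$. Continuity there follows from (5). ∎

**Lemma A.2.** Assume (R1). Let $G_i$ have finite supports and mean vectors $g_i$, with $|g_i|\to\infty$ and $g_i/|g_i|\to\pi\in\Pi$. Then any MLEs $\mu_i$ satisfy $q(\mu_i)\to\pi$. In particular, $|\mu_i|\to\infty$.

*Proof.* The MLE maximizes $\log f_\mu(0)+\sum_sg_{is}\log q_s$. Let $u$ be a limit point of $q(\mu_i)$, and let $\mu'\in\mathcal M$ have positive entries. Compare $\mu_i$ with $\mu'$ and divide by $|g_i|$. On the side of $\mu_i$, discard $\log f_{\mu_i}(0)$ and the terms with $\pi_s=0$, all of which are nonpositive. In the limit,

$$\sum_{\pi_s>0}\pi_s\log u_s\ge\sum_{\pi_s>0}\pi_s\log q_s(\mu').$$

By (R1) we may let $q(\mu')\to\pi$. Since $|u|\le1$, Gibbs' inequality forces $u=\pi$. ∎

**Proof of part a).** Apply Lemma A.1(i), taking $n^0$ to be the first clean record, $w=1/(m+J)$ and $\gamma'=\min\Gamma$. ∎

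**Proof of part b).** Write $\pi=\pi^{(1)}$ and $S=\kappa\|\pi-q^*\|^2$. Let $J$ be the smallest integer with

$$(J-1)k/4>m(S+8kv_m)+4k.\tag{A.3}$$

Then $J\le18+m(4S/k+32v_m)$, so it suffices to show that $J$ subjects cause explosion.

Let $n^x=\lfloor x\pi\rfloor$, with the floor taken coordinatewise, and put $y=x^3$. Add $J-1$ copies of $n^x$ and one copy of $n^y$. The last subject will determine the MLE, and the others will make the criterion favour it. We let $x\to\infty$ with the clean sample and $J$ fixed. Constants in this proof do not depend on $x$.

*Step 1: a bound for all candidate pairs.* Consider $\mu^y=(y\mu^*_{1\cdot},\mu^*_{2\cdot})\in\mathcal M$. At this point $f(0)$ and each $q_{2l}$ have exact order $1/y$, while $q_{1\cdot}$ is $\pi_{1\cdot}$ times a factor $1-O(1/y)$. By Stirling's formula, the multinomial probabilities of $n^x$ and $n^y$ under $\pi$ are at least a negative power of $x$. Thus each of the $m+J$ records has probability at least $x^{-C}$ under $\mu^y$. As $\ell_\gamma\le\ell_0$, it follows that $M_G(\mu^y,\gamma)\le C\log x$ for all $\gamma$. Every term of (4) is nonnegative, so every candidate pair satisfies

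$$\ell_\gamma(f_\mu(n^y))\le C\log x.\tag{A.4}$$

*Step 2: the MLE.* Let $\tilde\mu$ be any MLE and $\tilde q=q(\tilde\mu)$. Lemma A.2 gives $\tilde q\to\pi$, so $\mathcal E(\tilde\mu,0)\le S+o(1)$ by (9).

The record $n^y$ has events of type 1 only, so $f_{\tilde\mu}(n^y)\le|\tilde q_{1\cdot}|^{|n^y|}$. By (A.4),

$$|\tilde q_{2\cdot}|\le1-|\tilde q_{1\cdot}|\le Cx^{-3}\log x.$$

Hence $r_s(n^x)\to0$ in the $k$ cells of type 2. In the $k$ cells of type 1, both $r_s(n^x)$ and $r_s(n^x-e_s)$ tend to $1$. Therefore

$$\rho(n^x;\tilde\mu,0)\to k/2.$$

*Step 3: bounded candidates.* Fix $R$, and let $(\mu,\gamma)$ be a candidate pair with $|\mu|\le R$. By (3), $f_\mu(n)\le e^{-c|n|}$ with $c=c(R)>0$. If $\gamma\le x^{-1/2}$, then

$$\ell_\gamma(f_\mu(n^y))\ge\ell_{x^{-1/2}}\big(e^{-c|n^y|}\big)\sim\sqrt x,$$

which contradicts (A.4) for large $x$. Hence $\gamma>x^{-1/2}$.

Now $L_s(n)=(1+1/\gamma)\{f_\mu(n+e_s)^\gamma-f_\mu(n)^\gamma\}$. Every $L_s$ entering $\rho(n^x;\mu,\gamma)$ is thus at most $2\sqrt x\,e^{-c\sqrt x/2}$ in absolute value for large $x$. Each of the $3k$ squares present in (6) tends to $1/4$. Uniformly over these pairs,

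$$\rho(n^x;\mu,\gamma)\to3k/4.$$

*Step 4: comparison.* For the clean subjects use (7) and $\mathcal E\ge0$. For the subject $n^y$ use $0\le\rho\le4k$. Every candidate pair with $|\mu|\le R$ then satisfies

$$(m+J)\{D_G(\mu,\gamma)-D_G(\tilde\mu,0)\}\ge(J-1)k/4-m(S+8kv_m)-4k-o(1).$$

By (A.3), the right side is positive for large $x$. Every tuned estimate then has $|\hat\mu|>R$, and $R$ was arbitrary. ∎

To see the effect of a small positive lower limit, run this argument with $\Gamma=[0,1]$, and fix $R$ and a sufficiently large $x$. By Lemma A.1(ii), candidate pairs with $\gamma\downarrow0$ accumulate only at MLE pairs. For small $\gamma$ they too score better than every candidate pair with $|\mu|\le R$. The same contaminated sample therefore forces $|\hat\mu|>R$ for $\Gamma=[\gamma',1]$, once $\gamma'$ is small enough.

**Proof of part c).** The set $\Gamma\setminus\{0\}$ is compact, and $\mathcal E$ is continuous on $(0,\infty)^{2k}\times[0,1]$ by dominated convergence. So there are $\xi>0$ and a neighbourhood $U$ of $\mu^*$ such that $\mathcal E\ge\kappa\delta_k^2+2\xi$ on $U\times(\Gamma\setminus\{0\})$.

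Since $\mu_s=f_\mu(e_s)/f_\mu(0)^2$, (A.1) and (A.2) show that there is $v_0>0$ with the following property. If $v(G)\le v_0$, every candidate pair with $\gamma>0$ has $\mu\in U$. We may also take $8kv_0\le\xi$.

Almost surely, $v_m+1/(m+1)\le v_0$ for all large $m$. For such $m$, add the single subject $\lfloor x\pi\rfloor$, where $\pi\in\Pi$ attains $\delta_k$. Then $v(G)\le v_0$ for every $x$. By Lemma A.2 and (9), as $x\to\infty$ all MLEs satisfy

$$|\tilde\mu|\to\infty,\qquad \mathcal E(\tilde\mu,0)\le\kappa\delta_k^2+o(1).$$

By (7), for large $x$ they score better than every candidate pair with $\gamma>0$. The tuned estimate is therefore an MLE, and it explodes. ∎

## Appendix B. Proof of Theorem 2

Lemma B.1 holds for every $k$. The rest of this appendix assumes (R1) and (R2), and its order symbols refer to $k\to\infty$. They are uniform over models with the given $\Lambda$ and $K$.

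**Lemma B.1.** If $f_\mu(n)>0$ and $0<r_s(n)\le e^{-2}$, then $L_s(n)$ is nondecreasing in $\gamma\in[0,1]$.

*Proof.* Put $y=-\log r_s(n)\ge2$. By (5),

$$-L_s(n)=f_\mu(n)^\gamma\cdot(1+\gamma)\int_0^ye^{-\gamma u}\,du.$$

Both factors are positive, and the first is nonincreasing. The second has derivative

$$\int_0^y\{1-(1+\gamma)u\}e^{-\gamma u}\,du=ye^{-\gamma y}-\int_0^yue^{-\gamma u}\,du\le e^{-\gamma y}(y-y^2/2)\le0.\qquad∎$$

The next lemma gives the excess score of an accurate fit with a positive tuning parameter.

**Lemma B.2.** Fix $\bar\alpha<\alpha_\infty$ and a sequence $\omega_k\to0$. Uniformly over $\alpha\in[0,\bar\alpha]$ and over $\mu$ with $\max_{|n|\le1}|f_\mu(n)/F(n)-1|\le\omega_k$,

$$\mathcal E(\mu,\alpha/\log^2k)=\|q^*\|^2\Phi(\alpha)+o(1/k).\tag{B.1}$$

Moreover, uniformly over the same $\alpha$,

$$\inf_{\alpha/\log^2k\le\gamma\le1}\mathcal E(\mu^*,\gamma)\ge\|q^*\|^2\Phi(\alpha)-o(1/k).\tag{B.2}$$

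*Proof.* Put $\gamma=\alpha/\log^2k$. The hypothesis gives $q_s=q_s^*\{1+o(1)\}$ uniformly in $s$. Let $\mathcal E_N$ be the part of the sum (8) with $|n|=N$. For such $n$, put $A=-\log f_\mu(n)$ and $A'=-\log f_\mu(n+e_s)$. Then

$$-L_s(n)=(1+\gamma)\int_A^{A'}e^{-\gamma u}\,du.\tag{B.3}$$

*A bound for all $N$.* By (2) and (R2), $A'\le(N+1)(\log k+C)$. Also $A'-A\le\log k+C$, because $r_s(n)\ge q_s$. Fix $\alpha'\in(\bar\alpha,\alpha_\infty)$. If $r_s(n)<1$, then (B.3) gives $-L_s(n)\ge(A'-A)(1-\gamma A')$. For large $k$ and all $N$, it follows that

$$\sigma_s(n)\le r_s(n)\,e^{\alpha'(N+1)}.$$

This bound is trivial if $r_s(n)\ge1$. Both $r_s(n)$ and $r_s^*(n)$ are at most $C(N+1)/k$, so

$$k\,\mathcal E_N\le C\,Q^N(N+1)^3e^{2\alpha'N}.\tag{B.4}$$

The right side is summable in $N$.

*The limit for fixed $N$.* Here $A=N\log k+O(1)$ and $A'=(N+1)\log k+O(1)$. Expanding (B.3) gives

$$L_s(n)=\log r_s(n)+\frac\gamma2(A'^2-A^2)+O\Big(\frac1{\log k}\Big)=\log r_s(n)+\alpha\Big(N+\frac12\Big)+O\Big(\frac1{\log k}\Big).$$

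In the cells with $n_s=0$ we therefore have, uniformly,

$$\sigma_s(n)-\sigma^*_s(n)=(N+1)\,q_s^*\big(e^{\alpha(N+1/2)}-1\big)+o(1/k).$$

There are at most $N$ other cells, and in each the difference is $O(1/k)$. Hence

$$\mathcal E_N=P_N(N+1)^2\big(e^{\alpha(N+1/2)}-1\big)^2\|q^*\|^2+o(1/k).\tag{B.5}$$

Summing over $N$, with (B.4) controlling the tail, proves (B.1).

For (B.2), fix $N_0$. For large $k$, $r^*_s(n)\le e^{-2}$ whenever $|n|\le N_0$. At $\mu=\mu^*$, Lemma B.1 shows that $\sigma_s(n)-\sigma_s^*(n)$ is then nonnegative and nondecreasing in $\gamma$. Hence $\sum_{N\le N_0}\mathcal E_N$ is nondecreasing in $\gamma$. Apply (B.5) at the left endpoint and let $N_0\to\infty$. The series for $\Phi$ converges uniformly on $[0,\bar\alpha]$, so (B.2) follows. ∎

We next show that, under slight contamination, no exploding candidate scores appreciably better than $\kappa\delta_k^2$.

**Lemma B.3.** For a given $k$, let $G_i$ have finite supports and satisfy $v(G_i)\le k^{-2}$. Let $(\mu_i,\gamma_i)\in\mathcal C(G_i)$, with $|\mu_i|\to\infty$ as $i\to\infty$. Then, uniformly over such sequences and over $\Gamma$,

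$$\liminf_{i\to\infty}\mathcal E(\mu_i,\gamma_i)\ge\kappa\delta_k^2-o(1/k).$$

*Proof.* Call the lower limit $\mathcal E_\infty$. We may assume $\mathcal E_\infty\le\kappa\delta_k^2=O(1/k)$. Write $f_i=f_{\mu_i}$. Pass to a subsequence that attains $\mathcal E_\infty$ and along which

$$\gamma_i\to\bar\gamma,\qquad q(\mu_i)\to\pi\in\Pi,\qquad f_i(n)^{\gamma_i}\to z(n)\quad\text{for every }n.$$

We may also assume that the $\gamma_i$ are all zero or all positive. In the first case $z\equiv1$. In the second, (A.2) gives

$$\sum_n\Big\{\gamma_if_i(n)^{1+\gamma_i}-(1+\gamma_i)F(n)f_i(n)^{\gamma_i}+F(n)^{1+\gamma_i}\Big\}\le\frac4{k^2},$$

and every term is nonnegative. Note that $f_i(0)\to0$. If $\bar\gamma>0$, the term $n=0$ would tend to $F(0)^{1+\bar\gamma}\ge(1-Q)^2$, which is impossible for large $k$. So $\bar\gamma=0$, and Fatou's lemma yields

$$\sum_nF(n)\{1-z(n)\}\le4/k^2.$$

In both cases the set $\mathcal G=\{n:z(n)\ge1-1/k\}$ has $F(\mathcal G)\ge1-4/k$. For large $k$ it contains $0$.

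Let $n\in\mathcal G$ have $|n|=N$ and $n_s=0$. Put $r=(N+1)\pi_s$ and $\psi(u)=u/(1+u)$. By (5), $\sigma_s(n)\to\psi(r^{z(n)})$ as $i\to\infty$, including when $r=0$. For $k\ge4$, the mean value theorem gives

$$|r^{z(n)}-r|\le k^{-1}|\log r|\max(r^{3/4},r)\le C_N\sqrt{\pi_s}/k,\tag{B.6}$$

where the middle expression is read as $0$ if $r=0$.

The terms of (8) with $n=0$ show that

$$F(0)\sum_s\big\{\psi(\pi_s^{z(0)})-\psi(q_s^*)\big\}^2\le\mathcal E_\infty=O(1/k).$$

Since $\pi_s\le\pi_s^{z(0)}$, this implies $\max_s\pi_s=O(k^{-1/2})$.

Now use $(a+b)^2\ge(1-k^{-1/2})a^2-k^{1/2}b^2$, with $a=\psi(r)-\sigma_s^*(n)$ and $b=\psi(r^{z(n)})-\psi(r)$. For fixed $N$, (B.6) gives

$$\big\{\psi(r^{z(n)})-\sigma_s^*(n)\big\}^2\ge\{1-o(1)\}(N+1)^2(\pi_s-q^*_s)^2-C_N^2\,\pi_s\,k^{-3/2}.$$

We have $F\{n_s>0\}\le\mu_s^*\le K/k$. So for each $s$, the records $n\in\mathcal G$ with $|n|=N$ and $n_s=0$ have $F$-probability at least $P_N-(4+K)/k$. Sum over these records, over $s$ and over $N\le N_0$ to obtain

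$$\mathcal E_\infty\ge\{1-o(1)\}\,\|\pi-q^*\|^2\sum_{N\le N_0}P_N(N+1)^2-o(1/k).$$

Finally, $\|\pi-q^*\|\ge\delta_k$, $\delta_k^2=O(1/k)$, and $N_0$ is arbitrary. ∎

Convexity of $e^u-1$ shows that $\Phi(\alpha)/\alpha^2$ is nondecreasing. We use this in both parts.

**Proof of part a).** Decreasing $\eta$ preserves the hypothesis. We may therefore assume $(1+\eta)\alpha_k\le\bar\alpha<\alpha_\infty$ for all $k$. By (B.2), (10) and (11), every positive $\gamma\in\Gamma$ satisfies

$$\mathcal E(\mu^*,\gamma)\ge(1+\eta)^2\kappa\delta_k^2-o(1/k)\ge\kappa\delta_k^2+\eta/k-o(1/k).$$

For large $k$, Theorem 1(c) applies. ∎

**Proof of part b).** Under (R2), the entries of $\pi^{(1)}$ and $q^*$ are $O(1/k)$. Hence $\|\pi^{(1)}-q^*\|^2=O(1/k)$, and the upper bound follows from Theorem 1(b).

For the lower bound, let $G$ have finite support and satisfy $v(G)\le\eta/(20k^2)$. Take a candidate pair $(\mu,\gamma)$ with $k^{-1/2}\le\gamma\le(1-\eta)\alpha_k/\log^2k$. For $|n|\le1$ we have $F(n)\ge c/k$, so $F(n)^\gamma\ge1/2$ for large $k$. By (A.1) and (A.2), for these $n$,

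$$\Big(\frac{F(n)-f_\mu(n)}{\max\{F(n),f_\mu(n)\}}\Big)^2\le\frac{16\,v(G)}{\gamma F(n)}=O(k^{-1/2}).$$

Thus Lemma B.2 applies. Together with (10), it gives

$$\mathcal E(\mu,\gamma)\le(1-\eta)^2\kappa\delta_k^2+o(1/k).$$

A selected pair $(\hat\mu,\hat\gamma)$ scores at least as well as $(\mu,\gamma)$. By (7) and (11),

$$\mathcal E(\hat\mu,\hat\gamma)\le(1-\eta)^2\kappa\delta_k^2+\frac{2\eta}{5k}+o(1/k)\le\kappa\delta_k^2-\frac{\eta}{10k}+o(1/k),$$

uniformly in $G$. For large $k$, Lemma B.3 shows that no sequence of such selected pairs can have $|\hat\mu|\to\infty$. The tuned estimates are therefore bounded over all finitely supported $G$ with $v(G)\le\eta/(20k^2)$.

Adding $J$ subjects to the clean sample gives $v(G)\le v_m+J/(m+J)$. Hence

$$\varepsilon_m^*\ge\frac{\eta}{20k^2}-v_m$$

for every sample. Letting $m\to\infty$ completes the proof. ∎
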